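# Optimal Treewidth Bounds for Parent Divorcing in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parent divorcing rewrites a Bayesian network (BN) so that no node has more than two parents. Rosenkrantz, Marathe, Qiu and Ravi proved that a BN of treewidth $t$ can be divorced into one of treewidth at most $3t+3$, and asked whether the factor 3 can be reduced. We determine the best possible bound. A polynomial time algorithm produces a divorced BN of treewidth at most $2t+2$ whose *moral graph* has treewidth at most $3t+1$. For every $t\ge5$, neither bound can be lowered, even by one. We also prove that the factors 2 and 3 are optimal among all embeddings that keep the source nodes, have bounded indegree and use domains of polynomial size.

## 1 Introduction and Motivation

A **Bayesian network** (BN) describes a joint distribution by a directed acyclic graph and a **conditional probability table** (CPT) at each node. A CPT has one row for each combination of parent values, so nodes with many parents are expensive. **Parent divorcing** [9] collects the parent values two at a time through a tree of new nodes.

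The choice of these trees affects the treewidth, and hence the cost of inference. Rosenkrantz et al. [12, Theorem 3.1] showed how to choose them in polynomial time so that a tree decomposition of width $t$ becomes one of width at most $3t+3$. Reducing the factor 3 is their first open problem. Their bound concerns the unmoralized graph. Junction tree inference [5] works on the moral graph, so we study both measures.

**Our contributions.**

1. **An improved divorcing algorithm:** We replace $3t+3$ by $2t+2$ and keep all other conclusions of the theorem in [12]. The same output has moral treewidth at most $3t+1$ (Section 3).

2. **Exactly matching lower bounds:** For each $t\ge5$, there is a BN of treewidth at most $t$ all of whose divorcings have treewidth at least $2t+2$ (Section 4.1). The bound $3t+1$ is likewise exact for each $t\ge4$ (Section 4.3).

3. **Lower bounds for general embeddings:** An embedding may share new nodes, copy values, or pack several values into one node. We show that, in the worst case, this freedom saves at most an additive 6 in either bound, provided that the source nodes are kept and domain sizes stay polynomial. This remains true for any constant bound on the indegree (Section 4.4).

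## 2 Preliminaries

### 2.1 Embeddings and Divorcings

A **source** is a node without parents. A node is **functional** if its value is a function of the values of its parents. The **size** $\|G\|$ of a BN $G$ is the total number of probability values in its CPTs. The following notion is due to [12].

**Definition 2.1.** *A BN $G_1$ is **embedded** in a BN $G_2$ if each node of $G_1$ is a node of $G_2$ with the same domain, and each configuration of $G_1$ extends to a configuration of $G_2$ of equal probability. The embedding is **functional** if all added nodes are functional.*

The **divorce transformation** of [12] takes a node $v$ with at least three parents and two of its parents $u,w$. It replaces the edges $(u,v),(w,v)$ by $(u,v'),(w,v'),(v',v)$, where the new functional node $v'$ stores the values of $u$ and $w$. A **divorcing** of $G$ results from repeating this until every indegree is at most two.

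Equivalently, the edges entering each node $v$ with $p\ge2$ parents are replaced by a full binary tree directed towards $v$. This **parent tree** has the parents of $v$ as its leaves and contains $p-2$ new nodes. A BN is functionally embedded in each of its divorcings [12, Section 3].

### 2.2 Tree Decompositions

A **tree decomposition** of a graph is a tree $T$ with a **bag** $X_i$ at each tree node $i$. The bags containing any given node form a nonempty subtree, and the two ends of each edge share a bag. The **width** is the largest bag size minus one, and $\mathrm{tw}(G)$ is the minimum width. Edge directions are ignored here, and whenever we speak of adjacency or connectivity.

The **moral graph** of $G$ is obtained by joining every two nodes that have a common child. Its treewidth is the **moral treewidth** $\mathrm{mtw}(G)$.

In lower bound proofs we take $T$ to be rooted and binary, which does not affect the minimum width. Let $W_i$ be the set of nodes that occur only in bags of the subtree rooted at $i$. Let $Y_i$ be the intersection of $X_i$ with the bag above it (empty at the root). Every neighbor of $W_i$ outside $W_i$ lies in $Y_i$. Two tree nodes are **incomparable** if neither lies in the subtree of the other. Their sets $W_i$ are then disjoint.

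We use the following standard facts; see [3] for background.

**Lemma 2.2.** *Consider a tree decomposition whose bags have at most $m$ nodes.*

*(a) If every two members of a family of connected sets meet a common bag, then some bag meets all the members.*

*(b) If $A$ and $B$ are connected, and $m+1$ pairwise disjoint connected sets are each adjacent to both, then some bag meets $A$ and $B$.*

*(c) A node outside $X_i$ occurs in only one component of $T-i$, called its **side**. A connected set with nodes on two sides meets $X_i$.*

**Proof:** The bags meeting a connected set form a subtree. This gives (c), and (a) is the Helly property of subtrees. For (b), suppose that the subtrees of $A$ and $B$ are disjoint, and take a tree edge $ii'$ on the path between them. Then $X_i\cap X_{i'}$ avoids $A\cup B$ and meets every path from $A$ to $B$. It therefore meets all $m+1$ sets, which is impossible. ■

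### 2.3 Related Work

Takikawa and D'Ambrosio [13] note that the choice of parent trees can change the cost of inference exponentially. Besides [12], transformations that reduce arity while controlling treewidth appear in work on cyclic circuits [1] and on CNF formulas [4].

The closest earlier result is due to Markov and Shi [6]. They expand the vertices of an undirected graph into trees, reaching maximum degree three while increasing treewidth by at most one, and show that this increase can be necessary. They also suggest splitting a gate into an input vertex and an output vertex. Splitting gives width at most $2t+1$, so the upper bound $2t+2$ alone can also be deduced from their theorem, although they do not state this consequence. Our algorithm uses their idea of following the decomposition and exchanging one node of a bag at a time. Their results do not give the bound $3t+1$, nor do they show that the loss from splitting is necessary.

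For comparison, one can moralize a decomposition of a two-parent BN by adding one fixed parent of each node to all bags containing that node. This turns $3t+3$ into $6t+7$, and $2t+2$ into $4t+5$.

The merge tree in Section 3 is a rooted branch decomposition [11]. The count of set sizes that begins the proof of Lemma 4.2 comes from work on isoperimetry in trees [2, 7]. The adversary in Claim 4.3 adapts round elimination for pointer chasing [8, 10]; see also [14].

## 3 Divorcing with Optimal Treewidth

The algorithm arranges the edges of the given BN in a single binary tree and reads all the parent trees from it.

A **merge tree** for $G_1$ is a rooted full binary tree whose leaves are the edges of $G_1$. For a tree node $a$, let $E_a$ be the set of edges below $a$. Let $B_a$ be the set of nodes incident both with an edge in $E_a$ and with an edge outside $E_a$. A node $v$ is **open** at $a$ if $E_a$ contains some but not all of the edges entering $v$. Every node open at $a$ belongs to $B_a$.

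**Theorem 3.1.** *Let $G_1$ be a BN with at least one edge, given with a tree decomposition of width $t$. In polynomial time, one can construct a divorcing $G_2$ of $G_1$ together with*

*(a) a tree decomposition of $G_2$ of width at most $2t+2$, and*

*(b) a tree decomposition of the moral graph of $G_2$ of width at most $3t+1$.*

*In particular, $G_1$ is functionally embedded in $G_2$, all indegrees in $G_2$ are at most two, and fewer nodes are added than $G_1$ has edges.*

**Proof:** If $t=1$, every divorcing is a forest, and the blocks of its moral graph have at most three nodes. We may therefore assume $t\ge2$. Isolated nodes receive their own bags and are ignored below.

**Claim 3.1:** In polynomial time, one can find a merge tree in which the children $b,c$ of every internal node satisfy $|B_b\cup B_c|\le t+1$ and $|B_b\cap B_c|\le t$.

**Proof of Claim 3.1:** Contract edges of the given decomposition that join equal bags. Adjacent bags now share at most $t$ nodes. Root the decomposition, and assign each edge of $G_1$ to one bag containing its ends.

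Work from the bottom up. At tree node $i$, list the trees returned by the children of $i$, together with a one-leaf tree for each edge assigned to $i$. Starting from the first item, repeatedly join the accumulated tree and the next item under a new root. Return the result, or nothing if the list is empty.

For an item returned by a child $i'$, the set $B$ at its root lies in $X_i\cap X_{i'}$. For a one-leaf item, it consists of at most two nodes of $X_i$. In both cases it is a subset of $X_i$ of size at most $t$. Also, $B_a\subseteq B_b\cup B_c$ whenever $a$ has children $b,c$, so the set $B$ of the accumulated tree stays inside $X_i$. Both inequalities follow. □

We now build a graph $\widehat G$ from the nodes of $G_1$ and a **representative** $r_a(v)$ for each $v$ open at $a$. An edge entering a node of indegree one is kept. For any other edge $(u,v)$, with leaf $a$, create a temporary node $r_a(v)$ whose only parent is $u$. At an internal node $a$ with children $b,c$, there are three cases.

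1. If $v$ is open at exactly one child, then it is open at $a$, and it keeps its representative.
2. If $v$ is open at both children but not at $a$, make $r_b(v)$ and $r_c(v)$ the parents of $v$.
3. If $v$ is open at both children and at $a$, create a node $r_a(v)$ with parents $r_b(v)$ and $r_c(v)$.

Contracting each temporary node into its parent gives the graph of a divorcing $G_2$. The same contractions turn the moral graph of $\widehat G$ into that of $G_2$. It thus suffices to decompose $\widehat G$ and its moral graph.

Let $R_a$ be the set of representatives at $a$. For a leaf $a=(u,v)$, put $L_a=\{u,v\}\cup R_a$. For an internal node, put
$$Z_a=B_b\cup B_c,\qquad L_a=Z_a\cup R_a\cup R_b\cup R_c .$$
An original node occurs in $L_a$ exactly on the subtree spanned by its incident edges. A representative occurs on the path from its creation to its use as a parent. Each node lies in some $L_a$ together with all its parents. So the sets $L_a$ form a tree decomposition of the moral graph of $\widehat G$, and $L_a$ meets the set above it in $B_a\cup R_a$.

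We replace each internal $L_a$ by a tree decomposition of $L_a$ that has $Z_a$ in every bag. It must cover the edges created at $a$, and each of $R_a,R_b,R_c$ must lie in some bag. These local decompositions can then be joined along the merge tree. Below we list only the representatives in each bag; the set $Z_a$ contributes at most $t+1$ further nodes.

**Claim 3.2:** For $\widehat G$, at most $t+2$ representatives per bag suffice.

**Proof of Claim 3.2:** Start with the bag $R_a$, and attach a path of bags as follows. First delete the representatives of nodes that are not open at $b$. Next, for each $v$ in Case 3 in turn, add $r_b(v)$ and then delete $r_a(v)$. Finally, add $r_b(v)$ for each $v$ in Case 2. The last bag is $R_b$. Attach a second path, ending in $R_c$, in the same way.

All edges created at $a$ are covered, and the bags containing any representative are connected. A bag holds at most one representative for each node of $Z_a$, apart from one extra during an exchange. □

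**Claim 3.3:** For the moral graph of $\widehat G$, at most $2t+1$ representatives per bag suffice.

**Proof of Claim 3.3:** By Claim 3.1,
$$|R_b\cup R_c|\le |B_b\cup B_c|+|B_b\cap B_c|\le 2t+1 .$$
If Case 3 does not occur, use the single bag $R_b\cup R_c$. Otherwise, fix a node $v^*$ in Case 3 and start with
$$C=\big((R_b\cup R_c)\setminus\{r_c(v^*)\}\big)\cup\{r_a(v^*)\}.$$
This bag contains $R_b$ and covers the triangles of Case 2. Attach to it the bag $R_c\cup\{r_a(v^*),r_b(v^*)\}$, which covers the triangle of $v^*$ and has size at most $t+3\le2t+1$.

Also attach a path of bags to $C$. First delete $r_b(v^*)$. Then, for each other $v$ in Case 3 in turn, add $r_a(v)$ and afterwards delete $r_b(v)$ and $r_c(v)$. These bags cover the remaining triangles and have size at most $|C|$. The last one contains $R_a$. Again, the bags containing any representative are connected. □

The two decompositions have bags of size at most $2t+3$ and $3t+2$, respectively. Each has $O(t)$ bags per edge of $G_1$. A new node in the parent tree of $v$ stores the values of some parents of $v$, so its CPT is polynomial in the size of the original CPT of $v$. The construction therefore takes polynomial time. ■

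**Note:** Since $G_2$ arises from divorce transformations, the compressed domains for $r$-symmetric CPTs in [12, Section 5] apply unchanged. Thus $3t+3$ can also be replaced by $2t+2$ in [12, Theorem 5.2].

## 4 Lower Bound Results

We first show that both bounds of Theorem 3.1 are exact for divorcings. We then turn to general embeddings.

### 4.1 Lower Bound on the Treewidth of Divorcings

**Theorem 4.1.** *For every $t\ge5$, some BN $G$ with $\mathrm{tw}(G)\le t$ has $\mathrm{tw}(G')\ge2t+2$ for all its divorcings $G'$.*

**Proof:** Let $m=2t+2$. Take a set $S=\{s_1,\dots,s_t\}$ and $t^38^t(m+2)$ disjoint **blocks**. A block has a center $w$ and, for each $j\in\{1,\dots,t\}$, exactly $2^t(m+1)$ sources called **probes of type $j$**. For each such probe $z$ and each $v\in(S\setminus\{s_j\})\cup\{w\}$, add the edge $(z,v)$ and a private sink with parents $z$ and $v$. These sinks belong to the block. The CPTs are arbitrary.

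The bags $S$, $S\cup\{w\}$ and $(S\setminus\{s_j\})\cup\{w,z\}$, with a three-node bag for each sink, show that $\mathrm{tw}(G)\le t$.

Suppose that a divorcing $G'$ has a decomposition with bags of size at most $m$. Edges entering the sinks are unchanged, so each block is connected in $G'$. If $v$ is a center or a node of $S$, deleting $v$ from its parent tree leaves two subtrees, which we label 0 and 1. The set of new nodes in such a subtree is a **branch** of $v$.

The **signature** of a probe records which subtree contains it in each of its $t$ parent trees. For each block and type, choose a signature shared by at least $m+1$ probes, and call those probes **typical**. The branches indicated by this signature are nonempty, connected, and adjacent to all those probes. Since $t\ge5$, each block has a set $J$ of three types whose signatures indicate the same branch $A_w$ of its center $w$.

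There are at most $t^38^t$ choices for $J$ and its three signatures. So some $m+2$ blocks agree on these choices. Fix one of them, with center $w$, and call the others **spare**. Let $\mathcal A$ consist of

- the singletons $\{v\}$ for $v\in S\cup\{w\}$,
- the branch $A_w$, and
- all branches of nodes of $S$ indicated by the three signatures.

These sets are disjoint and connected, and they include at least one branch of each $s_i$. Hence $|\mathcal A|\ge2t+2$.

Any two members other than $\{w\}$ and $A_w$ are adjacent to all $m+1$ spare blocks. For any other pair, there is a type in $J$ such that each of its typical probes in the fixed block, taken with its sinks, is adjacent to both members. By Lemma 2.2(b) and (a), some bag $X$ meets every member of $\mathcal A$.

Since $|X|\le2t+2$, each $v\in S\cup\{w\}$ has exactly one branch $A_v$ in $\mathcal A$. Moreover, $X$ consists of these nodes $v$ and one node $a_v$ from each $A_v$.

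For each $j\in J$, take a typical probe $z_j$ of type $j$ in the fixed block. Its component in $G'-X$ is adjacent to $v$ (through a sink) and to $a_v$ (through $A_v$) for every $v\ne s_j$. Take also a typical probe $z_0$ of a type in $J$ from a spare block. Its component contains that whole block, and so is adjacent to $v$ and $a_v$ for every $v\ne w$.

Choose $i\notin J$. These four probes together with $A_{s_i}$ form a tree of maximum degree three that meets $X$ only in $a_{s_i}$. Two of the probes therefore lie in the same component $K$ of $G'-X$. Their exceptional nodes $v$ differ, so $K$ is adjacent to every node of $X$. By Lemma 2.2(a), some bag contains $X$ and a node of $K$. It has more than $m$ nodes, a contradiction. ■

### 4.2 Forcing a Decomposition to Branch

The remaining bounds require a decomposition that splits in many separate places. Let $\Gamma$ be a complete binary tree of height $H$ whose nodes belong to a graph $G'$. Its edges need not belong to $G'$. Fix a rooted binary decomposition of $G'$ and an integer $\beta$. A tree node $i$ is **heavy** if $W_i$ contains more than $\beta$ nodes of $\Gamma$. A **fork** is a tree node with two heavy children.

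**Lemma 4.2.** *For all positive integers $m,\beta,\rho$, the following holds when $H$ is sufficiently large. If all bags have at most $m$ nodes, and for every $i$ at most $\beta$ edges of $\Gamma$ have exactly one end in $W_i$, then there are $\rho$ pairwise incomparable forks.*

**Proof:** Let $N=2^{H+1}-1>\beta$, and let $n(i)$ be the number of nodes of $\Gamma$ in $W_i$. Along a path from the root of $\Gamma$, membership in $W_i$ changes only at edges with exactly one end in $W_i$. Thus $n(i)$ is $0$ or $N$, plus a signed sum of the sizes of the subtrees below those edges. These subtrees have $H$ possible sizes, so $n(i)$ takes at most $P=2(2H+1)^\beta$ values.

Call $i$ **strict** if $n(i')<n(i)$ for every child $i'$. A downward path contains at most $P$ strict nodes. The heavy nodes form a subtree containing the root. Let $\lambda$ be the number of its leaves, so that at most $P\lambda$ heavy nodes are strict.

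Charge each node $x$ of $\Gamma$ to the lowest heavy $i$ with $x\in W_i$. Then $x$ lies in $X_i$ or in $W_{i'}$ for a child $i'$ that is not heavy. So $i$ is charged at most $m+2\beta$ times. A charged node is strict, since the set of a heavy child misses $x$ and any other child has $n(i')\le\beta$. Hence $N\le(m+2\beta)P\lambda$.

There are $\lambda-1$ forks, and all are strict. Let $\mu$ count the forks with no other fork below them. These are pairwise incomparable, and $\lambda-1\le P\mu$. Therefore
$$2^{H+1}-1\le(m+2\beta)P(P\mu+1).$$
As $P$ is polynomial in $H$, we have $\mu\ge\rho$ for large $H$. ■

### 4.3 Lower Bound on the Moral Treewidth of Divorcings

**Theorem 4.3.** *For every $t\ge4$, some BN $G$ with $\mathrm{tw}(G)\le t$ has $\mathrm{mtw}(G')\ge3t+1$ for all its divorcings $G'$.*

**Proof:** Let $m=3t+1$, and take $H$ from Lemma 4.2 with $\beta=3m$ and $\rho=5$. The network has **hubs** $v_1,\dots,v_{t+1}$ and complete binary trees $\Gamma_1,\dots,\Gamma_5$ of height $H$, each directed towards its root. Write $j^+=j+1$ for $j<5$, and $5^+=1$.

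A **link** from $x$ to $v$ consists of two private nodes $\ell,\ell'$ and the edges $(x,\ell),(\ell,v),(\ell,\ell'),(v,\ell')$. Link every node of $\Gamma_j$ to every hub other than $v_j$ and $v_{j^+}$. In addition, link the root of $\Gamma_j$ to $v_{j^+}$. The **site** of a node $x$ of $\Gamma_j$ consists of $x$ and the nodes $\ell$ of its links.

To see that $\mathrm{tw}(G)\le t$, start with a bag of all hubs. For each $j$, attach a bag in which the root of $\Gamma_j$ replaces $v_j$. Continue with a width-one decomposition of $\Gamma_j$, with the $t-1$ hubs other than $v_j,v_{j^+}$ added to every bag. Each link needs only the bags $\{x,\ell,v\}$ and $\{\ell,\ell',v\}$.

Suppose that the moral graph of a divorcing $G'$ has a decomposition with bags of size at most $m$. Each $\Gamma_j$ is a subgraph of $G'$ of maximum degree three, so at most $3m$ of its edges leave any $W_i$. Lemma 4.2 gives five incomparable forks for each $j$. For each such fork $i$, more than $m$ sites of $\Gamma_j$ meet $W_i$. The sites are disjoint and connected, so one of them avoids $Y_i$ and lies inside $W_i$.

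Select one fork for each $j$ as follows. Take a deepest remaining fork. Discard the other forks of its index, and all forks equal to it or above it. Each other index loses at most one fork in this step, so the step can be performed five times. We obtain five incomparable tree nodes, whose sets $W_i$ contain sites $\sigma_1,\dots,\sigma_5$ of $\Gamma_1,\dots,\Gamma_5$.

The selected nodes are the five leaves of the subtree that they span, which has maximum degree three. Some tree node $o$ therefore separates them into groups of sizes 1, 2 and 2. The five sites avoid $X_o$ and lie on three sides in these same groups. Let $\sigma_a$ be the site that is alone on its side.

Fix a hub $v_i$. Let $K_i$ be the node set of its parent tree without $v_i$, together with $\Gamma_j$ if $i=j^+$. The sets $K_i$ are pairwise disjoint and contain no hub.

At least three of the five sites contain a leaf $\ell$ of the parent tree of $v_i$, so such leaves occur on two sides. Each is adjacent to $v_i$ in the moral graph, because of $\ell'$. Hence $v_i\in X_o$. The parent tree without $v_i$ is also connected in the moral graph, so it contains a node $z\in X_o$.

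In the moral graph, $K_i\setminus\{z\}$ has at most two components. Indeed, the nodes with a directed path to $z$ inside $K_i$ remain connected, since the parents of $z$ form a clique. Every other node has a directed path avoiding $z$ to a parent of $v_i$, and the two parents of $v_i$ are adjacent.

If $i\ne a$, then $K_i$ meets all three sides, because it meets $\sigma_j$ for every $j\ne i$. Some component of $K_i\setminus\{z\}$ then meets two sides and supplies a second node of $X_o$. Altogether,
$$|X_o|\ge(t+1)+(t+1)+t>m,$$
a contradiction. ■

### 4.4 Lower Bounds for General Embeddings

A lower bound for general embeddings must restrict domain sizes, as the following observation shows.

**Observation 4.4.** *Every BN is functionally embedded in a BN with the same sources, indegree at most two and moral treewidth at most two.*

**Proof:** Let $v_1,\dots,v_n$ be a topological order, and put $p_1=v_1$. For $i\ge2$, add a node $p_i$ with parents $p_{i-1},v_i$ that stores the values of $v_1,\dots,v_i$. If $v_i$ is not a source, make $p_{i-1}$ its only parent. Use the path of bags $\{p_{i-1},v_i,p_i\}$. ■

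These domains are exponential in the number of nodes. With polynomial domains, the factors 2 and 3 return. Like the lower bounds in [12], the next theorem assumes that the sources are kept.

**Theorem 4.5.** *For all integers $t\ge3$, $\Delta\ge2$ and $\gamma\ge1$, there are arbitrarily large BNs $G$ with $\mathrm{tw}(G)\le t$ and the following property. Suppose that $G$ is embedded in a BN $G'$ with the same sources, indegree at most $\Delta$ and domain sizes at most $\|G\|^\gamma$. Then*
$$\mathrm{tw}(G')\ge2t-4\qquad\text{and}\qquad\mathrm{mtw}(G')\ge3t-5 .$$

**Proof:** Put $k=t-1$, $m=3t$, $\beta=24\gamma m$ and $\rho=\Delta k+2$. Take $H\ge1$ from Lemma 4.2, and let $\Gamma$ be the complete binary tree of height $H$, with $N$ nodes. Let $q$ be a sufficiently large integer, and put $Q=q^N$. The BN $G$ has the following nodes.

- **Sources.** These are the nodes $x$ of $\Gamma$ and nodes $s_{x,j,\alpha}$ for $1\le j\le k$ and $0\le\alpha<q$. All are uniform on $\{0,\dots,Q-1\}$. The nodes $s_{x,j,\alpha}$ form the **table** of $x$. Let $\Gamma^*$ be the auxiliary tree obtained from $\Gamma$ by joining each $x$ to every node of its table.
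- **Sum nodes.** Each edge of $\Gamma^*$ has a node whose parents are the two ends and whose value is their sum modulo $Q$.
- **Lookup nodes and hubs.** With $h_0$ and $y_{x,j,-1}$ denoting the constant 0, these are the functional nodes
$$y_{x,j,\alpha}=\big(y_{x,j,\alpha-1}+[h_{j-1}=\alpha]\,s_{x,j,\alpha}\big)\bmod q,\qquad h_j=\Big(\sum_x y_{x,j,q-1}\Big)\bmod q .$$
Their parents are the nodes on the right-hand sides, and $[\cdot]$ is the indicator of a condition.

Thus $h_j$ is the sum modulo $q$ of the entries $s_{x,j,h_{j-1}}$.

To decompose $G$, add all $k$ hubs to every bag of a width-one decomposition of $\Gamma$. For each $x$ and $j$, attach the bag $\{x,h_{j-1},h_j,y_{x,j,q-1}\}$, followed by the bags $\{x,h_{j-1},y_{x,j,\alpha},y_{x,j,\alpha-1}\}$ for $\alpha=q-1,\dots,1$, omitting $h_0$. Then attach the bags $\{x,y_{x,j,\alpha},s_{x,j,\alpha}\}$ and a three-node bag for each sum node. The width is at most $k+1=t$.

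There are $O(q)$ nodes, and each CPT has at most $Q^3$ values. So $\|G\|\le Q^4$ for large $q$, and all domains of $G'$ have size at most $D=Q^{4\gamma}$. Since $\log_2D=4\gamma N\log_2q$, we may also assume that
$$k\Delta m\log_2D\le q/2. \tag{1}$$

Fix a rooted binary decomposition of $G'$ with bags of size at most $m$. It suffices to find a bag with at least $2k-1$ nodes, and with at least $3k-1$ nodes if the decomposition also covers the moral graph.

**Claim 4.1:** Each assignment to the sources has exactly one extension of positive probability in $G'$, and it agrees with $G$. Over these extensions, each non-source node is a function of its parents in $G'$.

**Proof of Claim 4.1:** Each assignment has exactly one extension of positive probability in $G$. The corresponding configurations of $G'$ given by Definition 2.1 have total probability one, so no others have positive probability.

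Suppose that one of them uses a CPT row with two positive entries at a non-source node $z$. Order $G'$ topologically with the sources first. Keep all values before $z$, give $z$ another value of positive probability, and continue with values of positive probability. This produces a second extension, a contradiction. □

We may therefore treat $G'$ as a circuit whose inputs are the sources.

**Claim 4.2:** For every tree node $i$, at most $\beta$ edges of $\Gamma$ have exactly one end in $W_i$. If $i$ is heavy, then $W_i$ contains a whole table.

**Proof of Claim 4.2:** Consider a matching of $\nu$ edges of $\Gamma^*$, each with exactly one end in $W_i$. At least $\nu/2$ of their sum nodes lie in a set $C$ that is either $W_i$ or its complement. In both cases, the values in $C$ are determined by the sources in $C$ and the values on $Y_i$.

For each of these sum nodes, vary the end of its edge that lies outside $C$, and fix all other sources. The sum nodes take at least $Q^{\nu/2}$ joint values. Hence $Q^{\nu/2}\le D^m$, which gives $\nu\le8\gamma m=\beta/3$.

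The edges of $\Gamma$ split into three matchings, so the first assertion follows. If $i$ is heavy and $W_i$ contains no whole table, match each node of $\Gamma$ in $W_i$ to a node of its table outside $W_i$. This matching has more than $\beta$ edges, a contradiction. □

Lemma 4.2 now gives $\rho$ incomparable forks. The two **regions** of a fork are the sets $W_i$ of its children. Regions are pairwise disjoint, and each contains a whole table. After discarding at most one fork, no region contains $h_k$. An **exit** of a region is a node in it with a child outside it. Every exit is a parent of a node of the corresponding $Y_i$, so a region has at most $\Delta m$ exits.

Given distinct regions $A_1,\dots,A_k$, let $U_0$ be the set of all nodes of $G'$. Let $U_j$ be the set of nodes reachable from $U_{j-1}\cap A_j$ by directed paths, including paths of length zero. These sets decrease, and each is closed under taking descendants.

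**Claim 4.3:** For every choice of distinct regions $A_1,\dots,A_k$ and every $j\le k$, the set $U_{j-1}$ contains an exit of $A_j$.

**Proof of Claim 4.3:** Here we consider only exits of $A_1,\dots,A_k$. If the claim fails at $j$, then $U_j=U_{j-1}\cap A_j$ contains no exit, and all later sets are empty. It thus suffices to find an exit in $U_k$.

Choose $x_j$ whose table lies in $A_j$. Given functions $f_1,\dots,f_k$ from $\{0,\dots,q-1\}$ to itself, set $s_{x_j,j,\alpha}=f_j(\alpha)$, and set all other sources to 0. Then $h_j=f_j(h_{j-1})$. Induction along a topological order shows two things. A node of $A_j$ is determined by $f_j$ and the exits among its proper ancestors. A node outside all the $A_j$, such as $h_k$, is determined by the exits among its ancestors.

We maintain nonempty sets $F_1,\dots,F_k$ of candidates for $f_1,\dots,f_k$, each initially of size $q^q$. Suppose that all exits among the proper ancestors of an exit $e\in A_l$ are constant on $F_1\times\dots\times F_k$. Then $e$ depends only on $f_l$. We can **fix** $e$, that is, make it constant, while keeping at least a $1/D$ fraction of $F_l$.

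We proceed in stages $j=1,\dots,k$. At the start of stage $j$, the following hold.

1. All exits outside $U_{j-1}$ have been fixed.
2. The value of $h_{j-1}$ is a constant $\alpha$, and $\{f(\alpha):f\in F_j\}$ has more than $q/2$ elements.
3. The sets $F_l$ with $l>j$ have been reduced only by fixing exits.

These conditions hold for $j=1$. In stage $j$, fix the exits in $U_{j-1}\setminus U_j$ in topological order. This is possible because their ancestors lie outside $U_j$. None of these exits lies in $A_j$, so $F_j$ does not change.

Suppose that $j<k$. At most $k\Delta m$ exits have been fixed, so (1) gives $|F_{j+1}|\ge q^q2^{-q/2}$. Call $\alpha'$ **poor** if $\{f(\alpha'):f\in F_{j+1}\}$ has at most $q/2$ elements. If $p$ values are poor, then $|F_{j+1}|\le q^q2^{-p}$, and hence $p\le q/2$. By condition 2, some $f\in F_j$ maps $\alpha$ to a value that is not poor. Replacing $F_j$ by $\{f\}$ establishes the conditions for stage $j+1$.

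After stage $k$, all exits outside $U_k$ are constant, while $h_k$ takes more than $q/2\ge1$ values. So some exit lies in $U_k$. □

We finish by choosing the regions adaptively. Fix a topological order $<$ of $G'$, and declare all remaining forks **live**. There are at least $\Delta k+1$ of them. For $j=1,\dots,k$, do the following.

1. For each region $A$ of a live fork, let $z_j(A)$ be the first node outside $A$ that has a parent in $U_{j-1}\cap A$. It exists by Claim 4.3, applied to any extension of $A_1,\dots,A_{j-1},A$ to $k$ distinct regions.
2. Let $A_j$ be such a region with $z_j(A_j)$ as late as possible, and write $z_j=z_j(A_j)$.
3. Remove from the live forks every fork with a region $A$ such that $z_j(A)=z_j$.

Each round removes at most $\Delta$ forks, since $z_j$ has at most $\Delta$ parents and regions are disjoint. Some fork therefore stays live throughout. Let $X$ be its bag and $A,A'$ its regions. For every $j$, the nodes $z_j(A)$ and $z_j(A')$ belong to $X$ and strictly precede $z_j$.

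Let $j\ge2$, and assume by symmetry that $z_j(A)\le z_j(A')$. There is a directed path from $U_{j-2}\cap A_{j-1}$ to a parent of $z_j(A)$ in $A$. Let $e_j$ be the node just before this path first enters $A$. Then $e_j\in X$. Since the forks are incomparable, $X$ is disjoint from $A_{j-1}$. The first node of the path outside $A_{j-1}$ has a parent in $U_{j-2}\cap A_{j-1}$, so it is no earlier than $z_{j-1}$. It is also no later than $e_j$. Consequently,
$$z_{j-1}\le e_j<z_j(A)\le z_j(A')<z_j .$$

Thus $X$ has a node before $z_1$ and two nodes in each of the disjoint intervals $[z_{j-1},z_j)$, $2\le j\le k$. This gives $|X|\ge2k-1=2t-3$.

Now suppose that the decomposition covers the moral graph. No bag meets both $A$ and $A'$, so no node has a parent in each. Hence $z_j(A)\ne z_j(A')$ for every $j$, and $|X|\ge3k-1=3t-4$. ■

## 5 Directions for Future Work

Three questions remain. First, our lower bounds do not determine the worst-case treewidth of divorcings for $2\le t\le4$, or the worst-case moral treewidth for $t=2,3$. Second, Theorems 3.1 and 4.5 leave an additive gap of 6 for general embeddings with polynomial domains. Third, the networks in Theorem 4.5 have large domains, whereas Theorems 4.1 and 4.3 hold for Boolean BNs. It would be useful to know whether general embeddings of polynomial size can achieve smaller factors when the given BN is Boolean.
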